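# Exact separation constants for a semiparametric density model of any order, with an application to log-concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test $c=0$ for a density $\exp(\phi(x)+cx^k)$ on $(0,1)$, where $\phi$ has nonpositive divided differences of order $k$. Walther (2001) found the exact minimax separation constant for $k=1$ and proposed the case $k=2$, testing log-concavity, for further study. We determine the rate and the constant for every $k$, in a weighted supremum distance on $k+1$ points that equals his distance when $k=1$. For each $k$, one test attains the constant without knowledge of $c$ and keeps its level at every sample size. For $k=2$ the threshold is $(9c/8)^{1/5}(\log n/n)^{2/5}$, with no further condition on the density. For $k\ge3$ the constant is given by two extremal problems, and the alternatives are required to have valleys of bounded depth. We show that this restriction cannot be dropped.

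## 1 Introduction and overview

Fix an integer $k\ge1$. We study probability densities of the form

$$f(x)=\exp(\phi(x)+cx^k),\qquad 0<x<1, \tag{1}$$

where $c\ge0$ and $\phi$ is a real function whose divided differences of order $k$ are all nonpositive. Let $H_c$ be the class of these densities. We do not require $c$ to be minimal, so the classes are nested. The task is to test $H_0$ from an iid sample $X_1,\dots,X_n$ when $c$ is unknown.

For $k=1$ the hypothesis says that $f$ is nonincreasing. Theorem 3 of Walther (2001) locates the detection threshold at $(2c)^{1/3}(\log n/n)^{1/3}$, for fixed $c$ and the distance $\frac32\sup_{x<y}(f^{1/3}(y)-f^{1/3}(x))_+$. The threshold is attained there by a test of asymptotic level $\alpha$. For $k=2$ the hypothesis is log-concavity, and the alternative describes mixtures. That paper ends by proposing this second model, and Walther (2002) develops a test for it.

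Theorem 1 below gives the exact threshold for every $k$. It needs no extra assumption for $k\le2$, and it bounds the depth of the valleys of $f$ for $k\ge3$. Already for $k=1$ it strengthens Walther's theorem: the level is guaranteed in finite samples, and $c$ may be any bounded sequence with $c_n\ge n^{-1/2+\zeta}$, $\zeta>0$.

Dümbgen and Spokoiny (2001) test monotonicity and concavity in Gaussian white noise. In the same model Dümbgen (2003) obtains sharp constants for confidence bands for monotone and convex curves, and we use his extremal functions for $k\le2$. Separation rates in Gaussian models are given by Baraud et al. (2005) and Akakpo et al. (2014). For densities, Dümbgen and Walther (2008) combine a finite sample level with optimal detection of an increase measured by its slope, and Wang and Ramdas (2026) give sequential tests of monotonicity. Tests of log-concavity include those of Chen and Samworth (2013) and Dunn et al. (2025). We know of no earlier exact separation constant for (1) with $k\ge2$.

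The main difficulty for $k\ge2$ is that a null density can bend sharply and so conceal part of a perturbation. Our test examines each null density separately and uses lower critical values near its bends. Intersecting a shape constraint with a confidence set is an established device; see Hengartner and Stark (1995), Davies and Kovac (2004) and Walther et al. (2022). So is the weighted Bonferroni calibration of a scan (Walther and Perry 2022). What we add is a choice of weights, and of pairs of windows, that depends on the null density being examined and yields the exact constant.

Section 2 defines the distance and the constant, and Section 3 the test. Section 4 states the optimality result, and Section 5 applies it to mixtures. Section 6 lists what remains open. All proofs are in Section 7.

## 2 The distance and two extremal problems

Put $\gamma=k/(2k+1)$. For a tuple $\mathbf x=(x_0<\dots<x_k)$ write the divided difference as

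$$[\mathbf x]\rho=\sum_i\lambda_i\rho(x_i),\qquad \lambda_i=\prod_{j\ne i}(x_i-x_j)^{-1}.$$

The sign of $\lambda_i$ is $\epsilon_i=(-1)^{k-i}$. Let $\mathcal C_b(V)$ be the set of functions on the interval $V$ with $[\mathbf x]\rho\le b$ for all tuples. Thus $f\in H_c$ means $\log f\in\mathcal C_c$. Define

$$D(\mathbf x)=\inf_{\phi\in\mathcal C_0}\max_i\frac{|f(x_i)^\gamma-e^{\gamma\phi(x_i)}|}{\gamma},\qquad \delta(f)=\sup_{\mathbf x}D(\mathbf x).$$

Any values with $\sum\lambda_i\phi(x_i)\le0$ are interpolated by a polynomial in $\mathcal C_0$. Hence, for $d>0$, the difference $D(\mathbf x)-d$ has the sign of

$$\Phi_d(\mathbf x)=\gamma^{-1}\sum_i\lambda_i\log\big(f(x_i)^\gamma-\epsilon_i\gamma d\big)_+\in[-\infty,\infty).$$

When $\max_i d f(x_i)^{-\gamma}\to0$,

$$\Phi_d(\mathbf x)=[\mathbf x]\log f-(1+o(1))\,d\sum_i|\lambda_i|f(x_i)^{-\gamma}. \tag{2}$$

We have $\delta(f)=0$ exactly on $H_0$, and for $k=1$ this is Walther's distance. For $k=2$ it equals $\frac52\inf_g\|f^{2/5}-g^{2/5}\|_\infty$ over all log-concave functions $g\ge0$: for $d>\delta(f)$, take the least log-concave majorant of $(f^\gamma-\gamma d)_+^{1/\gamma}$. For $k\ge3$ we make no claim that $\delta$ equals the full supremum distance.

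Let $\Delta(\rho)=\sup_{\mathbf x}[\mathbf x]\rho/\sum|\lambda_i|$ be the unweighted analogue of $\delta$. With $V$ ranging over open intervals, set

$$\kappa'=\inf\Big\{\int_{\mathbb R}\rho^2:\ \rho\in\mathcal C_1(\mathbb R),\ \sup|\rho|\ge1\Big\},$$

$$\kappa''=\inf\Big\{\int_V(\rho-\sigma)^2:\ \rho\in\mathcal C_1(V),\ \sigma\in\mathcal C_0(V),\ \Delta(\rho)\ge1\Big\},$$

and $\kappa=\min(\kappa',\kappa'')$. The first problem describes a perturbation of a polynomial log-density. The second allows the null log-density to bend. The reduction of a sharp constant to such a problem by rescaling follows Donoho (1994).

**Proposition 1.** *For every $k$, $0<\kappa<\infty$. For $k=1$, $\kappa=\kappa'=1/3$. For $k=2$, $\kappa=\kappa'=4\sqrt2/15$. For all sufficiently large $k$, $\kappa''<\kappa'$.*

## 3 The test and its level

Let $n\ge2$, $\alpha\in(0,1)$, $\Lambda=\lceil\log n\rceil$ and $N=\lceil\Lambda^{1/4}\rceil$. A *cell* is an interval of the dyadic partition of $[0,1]$ with mesh $2^{-j}$, where $0\le j\le\log_2n$. Let $\mathcal G$ consist of the $g\in H_0$ with $\log g\in C^\infty[0,1]$. To each $g\in\mathcal G$ we attach three objects.

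1. The set $Z_g$ contains $0$, $1$, and the left endpoints of the components of the level sets $\{\log g=l/\Lambda\}$, for integers $|l|\le\Lambda^3$. Since $\log g$ has at most $k$ monotone pieces, $\#Z_g=O(\Lambda^3)$. A cell $I$ receives the weight
$$\pi_g(I)=\frac13\Big(|I|+\int_Ig+\frac{\#(Z_g\cap I)}{\#Z_g}\Big).$$

2. For a cell $I$ with left endpoint $p$, the set $S_g(I)$ contains $p$. For each integer $|l|\le\Lambda^3$ it also contains the nearest point $y$ on each side of $p$ with $|\int_p^y(\log g)^{(k)}|=e^{l/\Lambda}$, if there is one.

3. The family $\mathcal U_g(I)$ consists of step functions $u$ on the partition containing $I$, with values in $\{0,\pm1/N,\dots,\pm1\}$. For some $y\in S_g(I)$, the function $u$ must vanish on every cell that is more than $N$ cells away from both $p$ and $y$.

Put $\Gamma_n=(2\Lambda+1)(4\Lambda^3+3)(2N+1)^{4N+2}$, so that $\log\Gamma_n=o(\sqrt{\log n})$. Call $g$ *adequate* if, for all cells $I$ and all $u\in\mathcal U_g(I)$,

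$$\sum_{i=1}^nu(X_i)-n\int ug\le\Big(2nL\int u^2g\Big)^{1/2}+L,\qquad L=\log\frac{\Gamma_n}{\alpha\pi_g(I)}. \tag{3}$$

The test $\tau_n$ rejects if no $g\in\mathcal G$ is adequate. It depends on the data only through finitely many cell counts, so it is measurable.

**Proposition 2.** *For every $n\ge2$, $P_g(\tau_n=1)\le\alpha$ for all $g$ in the $L_1$-closure of $H_0$.*

For $k=2$ this covers every log-concave density with support in $[0,1]$.

## 4 Optimality

For $M\ge1$ let $H_c(M)$ be the set of $f\in H_c$ with

$$f(y)\ge M^{-1}\min\{f(x),f(z)\}\qquad\text{for all }x<y<z. \tag{4}$$

This condition allows unbounded densities and vanishing tails. For $k\le2$ it holds automatically with $M=e^c$.

**Theorem 1.** *Let $k\ge1$, and let $(c_n)$ be bounded with $c_n\ge n^{-1/2+\zeta}$ for some $\zeta>0$ and all large $n$. Put*

$$d_n^*=c_n^{1/(2k+1)}\Big(\frac{2\log(nc_n^2)}{(2k+1)\,\kappa\,n}\Big)^{k/(2k+1)}.$$

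*(a) For every $q\in(0,1)$ there is an $M$ such that all tests $\psi_n$ with $\limsup_n\sup_{g\in H_0}E_g\psi_n\le\alpha$ satisfy*

$$\liminf_{n\to\infty}\ \sup_{f\in H_{c_n}(M):\ \delta(f)\ge qd_n^*}E_f(1-\psi_n)\ge1-\alpha .$$

*(b) For every $q>1$ and every $M$,*

$$\lim_{n\to\infty}\ \sup_{f\in H_{c_n}(M):\ \delta(f)\ge qd_n^*}P_f(\tau_n=0)=0.$$

*For $k\le2$ both statements hold with $H_{c_n}$ in place of $H_{c_n}(M)$.*

The test uses neither $c_n$ nor $M$. By Proposition 1,

$$d_n^*=(2c_n)^{1/3}\Big(\frac{\log(nc_n^2)}n\Big)^{1/3}\quad(k=1),\qquad d_n^*=\Big(\frac{9c_n}8\Big)^{1/5}\Big(\frac{\log(nc_n^2)}n\Big)^{2/5}\quad(k=2).$$

For fixed $c$ the first expression is asymptotic to Walther's threshold. Without (4), even the rate fails at higher orders.

**Proposition 3.** *Let $k\ge3$ and fix $c>0$. There are $f_n\in H_c$ and $g_n\in H_0$ such that $\delta(f_n)/d_n^*\to\infty$, while the total variation distance between the laws of the two samples tends to zero.*

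## 5 Application to mixtures

Let $k=2$ and $f=\sum_i p_ie^{\phi_i}$ on $(0,1)$, a finite mixture with concave $\phi_i$ and $|\phi_i'-\phi_j'|\le b$ almost everywhere. Then $(\log f)''$ is a weighted mean of the $\phi_i''$ plus a weighted variance of the $\phi_i'$. It is therefore at most $b^2/4$, and $f\in H_{b^2/8}$. For fixed $b$ and $q>1$, Theorem 1(b) shows that $\tau_n$ is uniformly consistent against all such mixtures with

$$\delta(f)\ge q\,(9b^2/64)^{1/5}(\log n/n)^{2/5}.$$

The number of components plays no role. The matching lower bound concerns the whole class $H_{b^2/8}$.

## 6 Outlook

We have no closed form for $\kappa$ when $k\ge3$, and no efficient algorithm for $\tau_n$.

The multivariate model $\exp(\phi(x)+c\|x\|^2)$, with $\phi$ concave, will need a different distance or further restrictions. On the unit square it contains the densities proportional to $\exp\min\{0,\ cx_1^2-c-1+x_2/\eta\}$. These tend to the uniform density in $L_1$ as $\eta\to0$. Yet on the line $x_2=\eta$ their logarithm is $cx_1^2$ plus a bounded constant, so they stay at a fixed supremum distance from log-concavity.

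## 7 Proofs

Derivatives are taken in the sense of distributions. On an open interval, $\rho\in\mathcal C_b$ amounts to $\rho^{(k)}\le bk!$, where $\rho$ is continuous if $k\ge2$ (Kuczma 2009, Ch. 15). The reflection $\rho(v)\mapsto(-1)^k\rho(-v)$ preserves $\mathcal C_b$ and $\Delta$ and exchanges the two ends of a tuple. The letter $K$ denotes constants that may change.

Rescaling $\rho$ to $b^k\rho(\cdot/b)$ gives, for $\rho\in\mathcal C_1$ and $\sigma\in\mathcal C_0$,

$$\int_{\mathbb R}\rho^2\ge\kappa'\sup|\rho|^{1/\gamma},\qquad\int_V(\rho-\sigma)^2\ge\kappa''\Delta(\rho)_+^{1/\gamma}. \tag{5}$$

If $k\ge2$ and $\rho$ is defined on $(-\infty,0)$ and bounded near $-\infty$, then

$$\Delta(\rho)\ge\tfrac12(\rho(v')-\rho(v))\qquad(v<v'<0). \tag{6}$$

To see this, use the points $v$, $v'$ and $v-jT$, $1\le j<k$, and let $T\to\infty$. The weights of $v$ and $v'$ are asymptotically equal in size and of order $T^{1-k}$. The others are $O(T^{-k})$.

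**Lemma 1.**

*(i) Let $\rho_n\in\mathcal C_1$ be defined eventually on each compact subset of an open interval $V$. Suppose that every subinterval contains points $v_n$ with $\rho_n(v_n)=O(1)$. Then $\rho_n,\dots,\rho_n^{(k-1)}$ are locally bounded. A subsequence converges pointwise, and locally uniformly if $k\ge2$.*

*(ii) If $\rho\in\mathcal C_1([0,b])$ is continuous, $|\rho|\le K$ and $1/K\le b\le K$, then $\rho'\le K'$ on $(b/2,b)$ and $(-1)^{k-1}\rho'\le K'$ on $(0,b/2)$, where $K'=K'(k,K)$.*

*(iii) Let $k\ge2$. A bounded member of $\mathcal C_0$ on a half-line has a limit at infinity. On $\mathbb R$ it is constant.*

**Proof.** (i) Let $W\subset V$ be compact. Form a tuple from $v\in W$ and $k$ separated points to the left of $W$ at which $\rho_n$ is bounded. The inequality $[\mathbf x]\rho_n\le1$ bounds $\rho_n(v)$ from above. Taking one of the $k$ points to the right of $W$ bounds it from below.

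The function $\rho_n^{(k-1)}(v)-k!v$ is nonincreasing. Difference quotients of order $k-1$ show that it has bounded averages on both sides of $W$, so it is bounded on $W$. The intermediate derivatives are bounded by interpolation. Now apply the theorem of Helly or of Arzelà–Ascoli.

(ii) The case $k=1$ is immediate. Otherwise (i) bounds the derivatives of order less than $k$ at $b/2$. Integrate $\rho^{(k)}\le k!$ from there, and reflect.

(iii) By (i), applied to translates, the derivatives of order less than $k$ are bounded near infinity. The monotone function $\rho^{(k-1)}$ therefore tends to zero at an infinite end. It vanishes if both ends are infinite, and otherwise has constant sign. In the latter case $\rho^{(k-2)}$ is monotone, and we repeat the argument. □

The next lemma is a version of Chebyshev alternation. We write $J=[x_0,x_k]$.

**Lemma 2.** *Let $f\in H_c$ be continuous and $\delta(f)>d>0$. There are a tuple $\mathbf x$ and a polynomial $A$ of degree less than $k$ such that*

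$$f(x_i)^\gamma-e^{\gamma A(x_i)}=\epsilon_i\gamma d,\qquad |f^\gamma-e^{\gamma A}|\le\gamma d\ \text{ and }\ |\log f-A|\le c|J|^k\ \text{ on }J.$$

*Likewise, if $\rho\in\mathcal C_1(V)$ is continuous and $\Delta(\rho)>1$, there are $\mathbf x$ and $A$ with $(\rho-A)(x_i)=\epsilon_i$, $|\rho-A|\le1$ on $J$, and $|J|\ge1$.*

**Proof.** Work in a compact interval that contains a tuple with $\Phi_d>0$. There, $\Phi_d(\mathbf x)\ge0$ implies $c\ge[\mathbf x]\log f\ge\eta\sum|\lambda_i|$ for a fixed $\eta>0$. The gaps of $\mathbf x$ are thus bounded below, and $\{\Phi_d\ge0\}$ is compact. Choose in this set a tuple with minimal $|J|$.

No tuple in $J$ has $\Phi_d>0$, since it could be shortened. So $\Phi_d(\mathbf x)=0$, which gives $A$ and the equalities. Suppose $|f^\gamma-e^{\gamma A}|>\gamma d$ at some $t\in(x_i,x_{i+1})$. Substituting $t$ for the neighbor at which the error has the same sign would give $\Phi_d>0$, a contradiction.

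Put $r=\log f-A$, so that $\epsilon_ir(x_i)>0$. Substituting $t$ for $x_i$ in $[\mathbf x]r\le c$ gives $\epsilon_ir(t)\le c|J|^k$. Substituting it for $x_{i+1}$ gives the opposite bound.

For the second assertion use $[\mathbf x]\rho-\sum|\lambda_i|$ in place of $\Phi_d$. □

**Lemma 3.** *Let $k\ge2$ and $V=(-\infty,0)$. Let $\rho\in\mathcal C_1(V)$ and $\sigma\in\mathcal C_0(V)$ satisfy $|\rho|\le1$, $\rho(0-)=1$ and $\int_V(\rho-\sigma)^2<\kappa$. Then $\rho>-1$ on $V$, and $\theta=\sigma(-\infty)$ exists. If moreover $\rho_1\in\mathcal C_1(\mathbb R)$, $\rho_1(0)=-1$, and a constant $\theta_1$ satisfies*

$$\int_V(\rho-\sigma)^2+\int_{\mathbb R}(\rho_1-\theta_1)^2<\kappa,$$

*then $\theta>\theta_1$.*

**Proof.** Lemma 1(i), applied to translates, bounds $\sigma$ and $\omega=\rho-\sigma$ on $(-\infty,-1]$, together with their derivatives of order less than $k$. The same holds for $\omega_1=\rho_1-\theta_1$ on $\mathbb R$. The first claims follow from (5), (6) and Lemma 1(iii).

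Take a smooth $\chi$ with values in $[0,1]$, supported in $[-1,1]$ and equal to one near zero. Set

$$\tilde\rho(v)=\sigma(v)+\chi(v/T)\,\omega(v)+\chi(v/T+3)\,\omega_1(v+3T).$$

Leibniz' rule gives $\tilde\rho^{(k)}\le k!+O(1/T)$. Also $\tilde\rho(0-)=1$ and $\tilde\rho(-3T)\to\theta-\theta_1-1$. Divide $\tilde\rho$ and $\sigma$ by $1+O(1/T)$, apply (5) and (6), and let $T\to\infty$. This yields

$$\kappa>\kappa''\big(1+(\theta_1-\theta)/2\big)_+^{1/\gamma},$$

so $\theta>\theta_1$. □

**Proof of Proposition 1.** Finiteness is clear. To bound $\kappa''$ from below we may mollify and rescale, and so assume that $\rho,\sigma$ are smooth and $\Delta(\rho)>1$. By Lemma 2, after subtracting a polynomial from both, $|\rho|\le1$ on $J$, $\rho(x_i)=\epsilon_i$ and $|J|\ge1$.

There is an $\eta=\eta(k)\in(0,1)$ with $\epsilon_i\rho\ge1/2$ on $J\cap[x_i-\eta,x_i+\eta]$ for all $i$. For the endpoints this follows from Lemma 1(ii). The other points are then bounded away from the endpoints, and Lemma 1(i) applies to them. Since $\sigma\in\mathcal C_0$, we have $\epsilon_i\sigma\le0$ throughout one of these intervals. Hence $\kappa''\ge\eta/4$.

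*The case $k=1$.* If $\rho(0)\ge1$, then $\rho(v)\ge1+v$ on $[-1,0]$. With the reflected statement this gives $\kappa'=1/3$, attained by $(1+v)1_{[-1,0]}$. In the configuration above, $x_1-x_0\ge2$, and either $\sigma\ge0$ on $[x_0,x_0+1]$ or $\sigma\le0$ on $[x_1-1,x_1]$. So $\kappa''\ge1/3$.

*The case $k=2$.* Rescale the argument so that the constraint reads $\rho''\le1$. This multiplies all integrals by $\sqrt2$. Define, on $[-2,2]$ and as zero elsewhere,

$$\omega(v)=1-\tfrac32|v|+\tfrac12v^2,\qquad p(v)=|v|(2-|v|)^3/24 .$$

Then $\omega''\le1$, $p\ge0$, $\int p=2/15$ and $p''=\frac23\delta_0-\omega$. If $\rho(0)\ge1$, then

$$\int\omega\rho=\tfrac23\rho(0)-\int p\rho''\ge\tfrac8{15}=\int\omega^2,$$

so $\int\rho^2\ge8/15$. If $\rho(0)\le-1$, then $\rho(v)+\rho(-v)\le v^2-2$, and $\int\rho^2\ge16\sqrt2/15$. Thus $\sqrt2\,\kappa'=8/15$.

For $\kappa''$ we may assume by reflection that $\sigma$ is nondecreasing on $[x_0,x_1]$. Let $y=\rho+1\ge0$. Since $y(x_1)=y'(x_1)=0$, we have $y(v)\le(v-x_1)^2/2$ and $x_1-x_0\ge2$.

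If $y'(v)=-b<0$ at some $v\in[x_0,x_1]$, then $v+b\le x_1$ and $0\le y(v+b)\le y(v)-b^2/2$. Hence $y'\ge-\sqrt{2y}$, and $y(x_0+v)\ge(2-v)^2/2$ for $0\le v\le2$.

The mean of $\rho-\sigma$ on $[x_0,x_0+\frac12]$ therefore exceeds its mean on $[x_1-1,x_1]$ by at least $\frac{37}{24}-\frac16=\frac{11}8$. By Cauchy–Schwarz, $\sqrt2\,\kappa''\ge(11/8)^2/3>8/15$.

*The case $k\ge3$.* A function $\rho\in\mathcal C_1(\mathbb R)\cap L_2$ is bounded by Lemma 1. Normalize it to $\sup|\rho|=1$. Comparing $\rho^{(k-1)}$ with difference quotients of step $1/k$ on either side gives

$$|\rho^{(k-1)}|\le(2k)^{k-1}+k!\le(3k)^{k-1}.$$

Kolmogorov's (1939) inequality on $\mathbb R$ states that $\|\rho'\|_\infty\le\frac\pi2\|\rho\|_\infty^{1-1/j}\|\rho^{(j)}\|_\infty^{1/j}$ for $j\ge2$. It gives $|\rho'|\le5k$, so $\kappa'\ge2/(15k)$.

For an upper bound on $\kappa''$, put $b=(k!)^{2/k}$ and

$$\rho(v)=4\sum_{j\ge0}\frac{(bv)^j}{j!\,(j+2)!},\qquad v<0.$$

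The Bessel function bounds $|J_\nu(z)|\le\min\{1,(z/2)^\nu/\nu!\}$ give $|\rho(v)|\le\min\{2,4/(b|v|)\}$ and $|\rho^{(k)}|\le4b^k/(k+2)!\le k!$. As $\rho(0-)=2$ and $\rho(-\infty)=0$, (6) gives $\Delta(\rho)\ge1$. Taking $\sigma=0$ shows that $\kappa''\le16/b\le16e^2/k^2$. □

**Proof of Proposition 2.** Let $g\in\mathcal G$. By Bernstein's inequality (Boucheron et al. 2013, Theorem 2.10), each inequality (3) fails with $P_g$-probability at most $e^{-L}$. The weights of each partition sum to one, and $\Gamma_n$ bounds the number of partitions times $\#\mathcal U_g(I)$. So $g$ is adequate with probability at least $1-\alpha$.

The rejection probability is $L_1$-continuous in the density, so it remains to approximate. For $f\in H_c$ and a smooth probability density $\chi$ supported in $[-\frac12,\frac12]$, put

$$\ell_\eta(x)=\int\log f\big(\eta+(1-2\eta)x+\eta y\big)\,\chi(y)\,dy. \tag{7}$$

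This function is smooth, lies in $\mathcal C_c$, and converges to $\log f$ at continuity points as $\eta\to0$. Jensen's inequality gives $\int e^{\ell_\eta}\le(1-2\eta)^{-1}$. By the lemmas of Fatou and Scheffé, the normalized densities converge to $f$ in $L_1$. Now take $c=0$. □

**Proof of Theorem 1.** Write $c=c_n$ and $\mu_n=(nc^2)^{1/(2k+1)}$. Then $\log\mu_n\asymp\log n$ and

$$n(d_n^*)^{1/\gamma}c^{-1/k}=2\kappa^{-1}\log\mu_n,\qquad(d_n^*/c)^{1/k}=\mu_n^{-1+o(1)}. \tag{8}$$

***Part (a).*** We mix over disjoint perturbations, as in Ingster (1993). Fix $q<q'<1$. Let $g_n\in H_0$ converge uniformly to a positive continuous density $g$, and let $z\in(0,1)$. Let $\omega$ be a smooth function of compact support with $\int\omega^2<\kappa q'^{-1/\gamma}$. Put

$$h=q'd_n^*g(z)^{-\gamma},\qquad w=(h/c)^{1/k},\qquad u_j(x)=h\,\omega((x-t_j)/w).$$

Choose $m=\mu_n^{1+o(1)}$ points $t_j$ so that the supports are disjoint and lie in $[z,z+1/\log n]$. Set $b_j=\int(e^{u_j}-1)g_n$ and $f_j=g_ne^{u_j}/(1+b_j)$. Then $nb_j^2=O(w\log n)\to0$. By (8), $n\int u_j^2g_n\sim2\beta\log m$ for some $\beta<1$.

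Let $Y_j$ be the likelihood ratio of the sample under $f_j$ against $g_n$. Under $f_j$, the variable $\log Y_j$ has mean $(\beta+o(1))\log m$ and variance $O(\log m)$. For $\beta<\beta'<1$, the average $\tilde Y=m^{-1}\sum Y_j1\{Y_j\le m^{\beta'}\}$ therefore has $g_n$-expectation tending to one. Moreover,

$$E\tilde Y^2\le m^{\beta'-1}+\max_{j\ne l}\Big(\frac{1+b_j+b_l}{(1+b_j)(1+b_l)}\Big)^n=1+o(1).$$

Hence $m^{-1}\sum Y_j\to1$ in $L_1$, and the average power against the $f_j$ is at most $\alpha+o(1)$. The $f_j$ are bounded above and below, so (4) holds for some $M$. It remains to arrange that $f_j\in H_c$ and $\delta(f_j)\ge qd_n^*$.

*Suppose that $\kappa=\kappa'$.* We may take $\omega\in\mathcal C_1$ with $|\omega(0)|=1$. To obtain it, cut off a near minimizer as in Lemma 3, then mollify, translate and rescale. For $k\le2$ we may take $\omega(0)=1$, by the proof of Proposition 1.

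If $k\ge2$, fix a tuple in $(0,1)$ and an index $i\in\{k-1,k\}$ with $\epsilon_i=\omega(0)$. Put $z=x_i$. Take $g_n=g$ proportional to $e^{-Tx}$ if $k=2$, and to $e^{T(x-z)^2}$ if $k\ge3$. Then $f_j\in H_c$. With $x_i$ moved to $t_j$, (2) gives

$$\delta(f_j)\ge(1+o(1))\,q'd_n^*\,\frac{|\lambda_i|g(x_i)^{-\gamma}}{\sum_l|\lambda_l|g(x_l)^{-\gamma}}.$$

The fraction tends to one as $T\to\infty$, so a large fixed $T$ suffices.

If $k=1$, take $g_n=1$ and use two perturbations, as Walther does: one with shape $-\omega(-v)$ near $1/4$, and one with shape $\omega$ near $3/4$. The distance is at least $(1+o(1))h$. The likelihood ratio is $1+o(1)$ times the product of the two separate ratios, uniformly. Its average over the $m^2$ pairs tends to one in probability and has mean one, so it converges in $L_1$.

*Suppose that $\kappa=\kappa''<\kappa'$.* Choose smooth $\rho\in\mathcal C_1(V)$ and $\sigma\in\mathcal C_0(V)$, and a tuple $\mathbf y$, with

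$$[\mathbf y]\rho\ge\sum|\lambda_i(\mathbf y)|,\qquad\int_V(\rho-\sigma)^2<\kappa q'^{-1/\gamma}.$$

Let $\omega$ be $\rho-\sigma$ times a smooth cutoff that is supported in $V$ and equals one near $[y_0,y_k]$. Put $\nu=(\omega^{(k)}-k!)_+$. Then $\omega^{(k)}-\nu\le k!$ everywhere. On $[y_0,y_k]$ we have $\nu\le-\sigma^{(k)}$, so $\omega^{(k)}-\nu\ge\rho^{(k)}$ there.

Take $g=1$ and $z=1/2$. Define $g_n$ to be constant near zero, with

$$(\log g_n)^{(k)}(x)=-c\sum_j\nu((x-t_j)/w).$$

The right side has $L_1$-norm $O(1/\log n)$, so $g_n\to1$ uniformly. Also $g_n\in H_0$ and $f_j\in H_c$. On the tuple $\mathbf x=t_j+w\mathbf y$,

$$[\mathbf x]\log f_j\ge c\,[\mathbf y]\rho\ge h\sum|\lambda_i(\mathbf x)|.$$

By (2), $\delta(f_j)\ge qd_n^*$ for large $n$.

***Part (b).*** Suppose that the claim fails. After lowering $q>1$ slightly, there are $f=f_n\in H_c(M)$ with $\delta(f)>d:=qd_n^*$ whose acceptance probabilities stay bounded away from zero along a subsequence. We may assume that $f$ is continuous. This is automatic for $k\ge2$, and for $k=1$ it follows from (7) with $M=e^{\sup c_n}$. We pass to further subsequences without comment. Constants may depend on $k$, $M$ and $\sup c_n$.

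*Step 1: local scales.* Take $\mathbf x$, $J$ and $A$ from Lemma 2, and put

$$r=\log f-A,\qquad h(t)=de^{-\gamma A(t)},\qquad w(t)=(h(t)/c)^{1/k}.$$

Write $h_i,w_i$ for the values at $x_i$. On $J$ we have $|r|\le c|J|^k$ and $|e^{\gamma r}-1|\le\gamma h$, with equality in the second bound at the $x_i$. Consequently

$$|r|\le Kh\ \text{ on }J,\qquad\epsilon_ir(x_i)\ge h_i/K,\qquad w_i\le K|J|,\qquad h_i\le K. \tag{9}$$

By (8), for every $t$,

$$Q:=ne^{A(t)}h(t)^2w(t)=2q^{1/\gamma}\kappa^{-1}\log\mu_n,\qquad\max\{1,e^{A(t)}\}\,w(t)\ge\mu_n^{-1+o(1)}. \tag{10}$$

Set $B=\kappa q^{-1/\gamma}<\kappa$.

Call a sequence of points $t$ *tame* if $h(t)$, $w(t)$, $e^{A(t)}w(t)$ and the coefficients of the polynomial

$$a_n(v)=A(t+w(t)v)-A(t)$$

are bounded. Then (10) gives $h(t)\ge n^{-1/2}$ for large $n$, and $|A(t)|=O(\log n)$. Call a tame $t$ *regular* if $h(t)\to0$ and $a_n\to0$. Along a subsequence we may assume that $h(t)$ and $a_n$ converge.

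*Step 2: every $x_j$ is tame.* By (4), $A(y)\ge\min\{A(x),A(z)\}-K_0$ for $x<y<z$ in $J$, with a constant $K_0$. Fix a large $T>K_0$. We claim that there are an interval $J'\ni x_j$ and an index $i\in\{0,k\}$ with

$$A(x_i)-K_0\le A\le A(x_j)+T\ \text{ on }J',\qquad|J'|\ge w_i/K. \tag{11}$$

If $A\le A(x_j)+T$ on $J$, take $J'=J$ and the endpoint at which $A$ is smaller. Otherwise suppose that $A$ exceeds this value to the left of $x_j$; the other side is symmetric. Let $t_1$ be the last point before $x_j$ with $A(t_1)=A(x_j)+T$, and take $J'=[t_1,x_k]$ and $i=k$. The valley inequality gives $A\le A(x_j)+K_0$ on $[x_j,x_k]$, and then the first part of (11).

By Markov's inequality for polynomials, $A$ falls by at most half its oscillation on the initial fraction $1/(4k^2)$ of $J'$. On this piece $A\ge A(x_k)+T/2-K_0$, so $|r|\le Ke^{-\gamma T/2}h_k$. Form a tuple from $k$ equally spaced points of the piece and $x_k$. Since $r\in\mathcal C_c$,

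$$h_k/K\le r(x_k)\le Ke^{-\gamma T/2}h_k+c|J'|^k,$$

with $K$ independent of $T$. For large $T$ this proves (11).

Put $y=A(x_j)-A(x_i)\ge-K_0$. Markov's inequality on $J'$ now gives

$$w_j^l\,|A^{(l)}(x_j)|\le K(y+T+K_0)\,e^{-l\gamma y/k}=O(1),\qquad l\ge1.$$

It follows that $f\ge e^{A(x_j)}/K$ on an interval of length at least $w_j/K$. Hence $e^{A(x_j)}w_j=O(1)$, and $x_j$ is tame.

*Step 3: removing the randomness.* We may assume that $\sup_{[x_{k-1},x_k]}|A-A(x_k)|$ has a limit in $[0,\infty]$. If the limit is zero, put $t^*=x_{k-1}$. Otherwise fix a smaller $\eta_0>0$, and let $t^*$ be the last point before $x_k$ with $|A(t^*)-A(x_k)|=\eta_0$. Define $t_*$ in the same way at the left end. The *sites* are $x_0,\dots,x_k,t_*,t^*$.

Consider all step functions with values as in Section 3 that are supported within $N$ cells of at most two sites. There are $O(\Gamma_n)$ of them. By Bernstein's inequality, with probability tending to one they all satisfy (3) with $f$ in place of $g$ and $L=\sqrt{\log n}$.

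For large $n$ this event meets the acceptance event. Fix a sample in the intersection, and a density $g=g_n\in\mathcal G$ that is adequate for it. Put $s=\log g-A\in\mathcal C_0$. The rest of the argument is deterministic.

At a tame site $t$, with $h=h(t)$ and $w=w(t)$, define

$$\rho_n(v)=r(t+wv)/h\in\mathcal C_1,\qquad\sigma_n(v)=s(t+wv)/h\in\mathcal C_0 .$$

We use cells of length $\asymp w/\sqrt N$, which exist by Step 1. Call $t$ *cheap* if, for some such cell $I$ that meets $Z_g$, the set $S_g(I)$ has a point within $O(w)$ of $t$. In particular, $t$ is cheap if it lies within $O(w)$ of $Z_g$.

**Lemma 4.** *Let $t$ be a tame site. Let $V$ be an open interval whose compact subsets are eventually mapped into $(0,1)$ by $v\mapsto t+wv$. If one of $\rho_n,\sigma_n$ is locally bounded on $V$, so is the other. Their subsequential limits $\rho,\sigma$ have the following properties.*

*(i) If $t$ is cheap or not regular, then $\rho=\sigma$ almost everywhere on $V$.*

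*(ii) If $t$ is regular, then $\int_V(\rho-\sigma)^2\le B$.*

*(iii) Let $t,t'$ be regular sites as above, with $w(t')/w(t)\to1$ and $|t-t'|/w\to\infty$. Let $I$ be the cell containing $t+wv_0$, for a fixed $v_0\in V$. If $S_g(I)$ has a point within $O(w)$ of $t'$, then the two integrals in (ii) have sum at most $B$.*

**Proof.** Put $F_n=e^{a_n+h\rho_n}$ and $G_n=e^{a_n+h\sigma_n}$. Let $\xi$ be continuous with compact support in $V$ and $|\xi|\le1$. Rounding gives step functions $u$ such that $\xi_n(v)=u(t+wv)\to\xi(v)$ uniformly.

The support of $u$ spans $O(\sqrt N)$ cells. So $\pm u\in\mathcal U_g(I)$ whenever $S_g(I)$ has a point within $O(w)$ of $t$. Combine (3) for $g$ and for $f$, and divide by $ne^{A(t)}wh$. By (10), with $b_n=2L/Q$,

$$\frac1h\Big|\int\xi_n(F_n-G_n)\Big|\le\Big(b_n\int\xi_n^2G_n\Big)^{1/2}+hb_n+o(1)\Big(1+\int\xi_n^2F_n\Big)^{1/2}. \tag{12}$$

First let $I$ contain $t+wv_0$. Since $\pi_g(I)\ge|I|/3$, we have $b_n=O(1)$. If $h$ has a positive limit, then $w\ge1/K$ and $b_n\to0$. In either case $hb_n\to0$.

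Take $\xi\ge0$, not identically zero, supported inside a given subinterval of $V$. Put $P=\int\xi_nF_n$ and $P'=\int\xi_nG_n$. One of these is bounded above and away from zero. By (12), $|P-P'|\le o(1)(1+\sqrt P+\sqrt{P'})$, so $P/P'\to1$. Applying (12) again gives $\log(P/P')=O(h)$.

At some point of the subinterval $F_n/G_n=P/P'$, and there $\rho_n-\sigma_n=O(1)$. Lemma 1(i) now gives local boundedness and subsequential convergence. The functions $(F_n-G_n)/h$ converge locally boundedly. Their limit vanishes only where $\rho=\sigma$, and it equals $\rho-\sigma$ if $t$ is regular.

(i) By (12) it suffices to find an admissible cell with $b_n\to0$. We have one if $h$ has a positive limit. We also have one if $t$ is cheap, since a cell that meets $Z_g$ has weight at least $1/(K\Lambda^3)$. In the remaining case $h\to0$, and $\log g(t+wv)-A(t)$ tends on $V$ to a nonconstant polynomial. As $|A(t)|=O(\log n)$, the function $\log g$ crosses one of the levels defining $Z_g$ within $O(w)$ of $t$. So $t$ is cheap.

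(ii) For the cell containing $t+wv_0$ we now know that $\int_Ig\asymp e^{A(t)}|I|$. By (10), $L\le(1+o(1))\log\mu_n$, so $b_n\le B+o(1)$. In the limit, (12) reads $|\int\xi(\rho-\sigma)|\le\sqrt B\,\|\xi\|_2$.

(iii) Apply the same inequality to the sum of two step functions, one at each site. This sum belongs to $\mathcal U_g(I)$. □

*Step 4: clusters.* We may assume that all ratios $|x_i-x_j|/w_i$ converge in $[0,\infty]$. Put $i$ and $j$ in the same *cluster* if the limit is finite. By tameness $w_i\asymp w_j$ in that case, so the clusters partition the indices into consecutive blocks.

Rescale a cluster about one of its members $t$. By (9), $(J-t)/w$ converges to an interval with nonempty interior $V$, and $\rho_n$ is bounded on bounded parts of $(J-t)/w$. Lemma 4 provides limits $\rho$ and $\sigma$ on $V$.

Let $v_i$ be the limit of $(x_i-t)/w$, for $i$ in the cluster. Lemma 1(ii) and (9) show that $\rho_n$ keeps its sign within a fixed distance of an endpoint of $(J-t)/w$. Thus $v_i\in V$ for $0<i<k$. By Lemma 1, the $v_i$ are distinct and $\epsilon_i\rho(v_i)>0$, where we take one-sided limits at the endpoints. If $t$ is regular, then in addition $|\rho|\le1$ and $\rho(v_i)=\epsilon_i$.

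We look for points $y_0<\dots<y_k$, with $y_i-x_i=O(w_i)$, such that for large $n$

$$\epsilon_i\big(s(y_i)-s(y_{i-1})\big)>0,\qquad i=1,\dots,k. \tag{13}$$

The recursion for divided differences then gives $[\mathbf y]s>0$. This contradicts $s\in\mathcal C_0$ and will finish the proof.

Say that $i$ is *settled* once $y_i$ has been chosen with $\epsilon_is(y_i)>0$. If $\rho=\sigma$ almost everywhere, all indices in the cluster can be settled in the correct order. By Lemma 4(i), only regular clusters remain, and for these $\int_V(\rho-\sigma)^2\le B<\kappa$. There are three possibilities.

- *$V$ is bounded.* The cluster contains all indices and $\Delta(\rho)\ge1$. This contradicts (5).

- *$V=\mathbb R$.* Then $k\ge2$, and by Lemma 1 the function $\sigma$ is a constant $\theta$. By (5), $\sup|\rho-\theta|<1$, so $\epsilon_i\theta>0$ for each $i$ in the cluster. The cluster is therefore a single index, and $y_i=x_i$ settles it.

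- *$V$ is a half-line.* We treat the right end, rescaled about $x_k$; the left end follows by reflecting the limit functions. If $k=1$, then $\rho(v)\ge1+v$ and $B<1/3$, so $\sigma>0$ somewhere and the index is settled. If $k\ge2$, Lemma 3 shows that the cluster is $\{k\}$.

*Step 5: an isolated regular endpoint, $k\ge2$.* Write $w=w_k$. If $(1-x_k)/w$ is bounded, then $x_k$ is cheap because $1\in Z_g$, and $k$ is settled. So assume that this ratio tends to infinity.

Suppose first that $\int_{-R}^R|\sigma_n^{(k)}|\to0$ for every $R$. Then $\sigma_n$ converges on all of $\mathbb R$ to a polynomial. This polynomial is bounded near $-\infty$, so it is a constant $\theta$. Lemma 4(ii) with $V=\mathbb R$ and (5) give $|1-\theta|<1$, and $k$ is settled.

Otherwise $\int_{-R}^R|\sigma_n^{(k)}|\ge\eta>0$ for some $R\ge1$. By the definition of $t^*$, we have $(x_k-t^*)/w\to\infty$ and $w(t^*)\asymp w$. Markov's inequality on $[t^*,x_k]$ shows that $t^*$ is regular. Lemmas 4 and 1 then give $s^{(k-1)}=O(cw)$ at both $t^*+w$ and $x_k-Rw$.

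For any $p$ between these two points, the function $y\mapsto\int_p^y|(\log g)^{(k)}|$ is therefore $O(cw)$ at $x_k-Rw$. It increases by at least $\eta cw$ on $[x_k-Rw,x_k+Rw]$. Since $|\log(cw)|=O(\log n)$, it crosses one of the values $e^{l/\Lambda}$, $|l|\le\Lambda^3$, on that interval. We have shown:

$$\text{if the left endpoint of }I\text{ lies in }[t^*+w,\ x_k-Rw],\text{ then }S_g(I)\text{ has a point within }Rw\text{ of }x_k. \tag{14}$$

If $t^*$ was defined through $\eta_0$, then

$$|\log g(t^*+2w)-\log g(x_k-Rw)|\to\eta_0 .$$

A point of $Z_g$ lies between these two arguments. By (14), $x_k$ is cheap, and $k$ is settled.

In the last case $t^*=x_{k-1}$ is regular and $w_{k-1}/w\to1$. By Step 4 its cluster is $\{k-1\}$, with $V=\mathbb R$, a constant limit $\sigma\equiv\theta_1$, and $y_{k-1}=x_{k-1}$. Apply (14) to the cell containing $x_{k-1}+2w$. Lemma 4(iii) shows that the two integrals have sum at most $B$.

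By Lemma 3, the limit $\sigma$ at $x_k$ satisfies $\sigma(-\infty)>\theta_1$. Since $h_{k-1}/h_k\to1$, the choice $y_k=x_k-R'w$ with a large fixed $R'$ gives $s(y_k)>s(y_{k-1})$.

Every interior index is now settled. Each endpoint is either settled or satisfies (13) with its neighbor. Thus (13) holds, and we have the desired contradiction. □

**Proof of Proposition 3.** Let $p=\lfloor k/2\rfloor$ and $T^p=\sqrt n\log n$. Take

$$g_n\propto e^{-Tx(1-x)},\qquad u(x)=c\,x^{k-p}(x-1)^p,\qquad f_n\propto g_ne^u .$$

Then $g_n\in H_0$ and $f_n\in H_c$. The $\chi^2$-divergence between them is $O(\int u^2g_n)=O(T^{-2p})=o(1/n)$, which gives the claim about total variation.

Choose $p+1$ equally spaced points in $(0,1/T)$ and $k-p$ in $(1-1/T,1)$. For this tuple, $[\mathbf x]\log f_n=c$, $\sum|\lambda_i|\asymp T^p$ and $f_n(x_i)\asymp T$. By (2),

$$\delta(f_n)\ge T^{\gamma-p}/K\ge n^{-1/2+1/(2k+1)}/(K\log n).$$

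On the other hand, $d_n^*=n^{-1/2+1/(4k+2)+o(1)}$. □
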